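# Nonnegative Sparse Regularization: A Sharp Energy Threshold for Compactness of the Gradient-Type Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the gradient-type (iterative thresholding) method for nonnegative sparse regularization with parameter $\alpha$ in a Hilbert space. The data term may be nonconvex. It is bounded below and weakly lower semicontinuous, and its derivative is $L$-Lipschitz. A theorem of Muoi et al. (2018) asserts that the iterates then always have a subsequence converging strongly to a stationary point. We show that this assertion is false, and we determine the exact initial energy up to which it holds. If the initial value of the objective exceeds the minimum by at most $7\alpha^2/L$, then the iterates lie in one finite-dimensional subspace and all their cluster points are stationary. If the data term is also analytic, the whole sequence converges. The constant $7$ cannot be increased for any constant stepsize not exceeding $1/L$. We also find the sharp threshold for weakly convex data terms and $\ell^p$ penalties with $1\le p<2$, and we give an application to phase retrieval.

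**Keywords:** *Gradient-type algorithm, Inverse problems, Nonnegative sparse regularization, Strong convergence, Phase retrieval.*

## 1 Introduction

Consider an ill-posed operator equation $K(u)=y$ for which only noisy data $y^\delta$ are available. The unknown belongs to a real Hilbert space $X$ with orthonormal basis $\{\varphi_i\}_{i\ge1}$, and we write $u_i=\langle u,\varphi_i\rangle$. When the solution is expected to be sparse, it is commonly approximated by solving
$$\min_{u\in X}\ \Theta(u):=F(u)+\alpha\Phi(u),\qquad \Phi(u)=\sum_{i\ge1}\omega_i\psi(u_i).\tag{1}$$
Here $F$ measures the misfit between $K(u)$ and $y^\delta$, $\alpha>0$, and the weights are normalized so that $\omega_i\ge1$. For a fixed $p\in[1,2]$, we take $\psi(t)=t^p$ for $t\ge0$. On $t<0$ we take either $\psi(t)=|t|^p$ or $\psi(t)=+\infty$. The second choice, with $p=1$ and $\omega_i=1$, is the *nonnegative sparse regularization* (NSR) of Muoi, Hào, Sahoo, Tang, Cong and Dang [14].

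The standard algorithm for (1) alternates a gradient step for $F$ with a shrinkage step. Its iterates are bounded, and the difficulty in infinite dimensions is their compactness. For convex $F$ and thresholding penalties, strong convergence is known [8, 6], and the iterates even stay in a finite-dimensional subspace [9, Corollary 4.1]. For nonconvex $F$, the analyses in [12, 13, 2] assume that $F'$ is continuous, in some sense, along weakly convergent sequences.

The main theorem of [14], Theorem 3.1 there, claims to remove this assumption for NSR. It asserts that a subsequence converges strongly to a stationary point whenever $F$ is bounded below, weakly lower semicontinuous and has an $L$-Lipschitz derivative. Its proof uses that a bounded sequence in $X$ has uniformly small tails, which fails for $\{\varphi_i\}$. We show that the statement itself fails, and we replace it by an optimal one.

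Suppose that the curvature of $F$ lies between $-\mu$ and $L$, in the sense of Assumption 2 below. Put
$$\kappa=\frac1L+\frac2\mu,\qquad \rho=(\alpha p\kappa)^{1/(2-p)},\qquad W(t)=\alpha t^p+\frac{(\alpha p\,t^{p-1})^2}{2L},\qquad E=2W(\rho).\tag{2}$$
For $p=2$ we set $\rho=E=\infty$ if $2\alpha\kappa>1$, and $\rho=E=0$ otherwise. For $p=1$,
$$E=\alpha^2\Big(\frac3L+\frac4\mu\Big).$$
The hypotheses of [14] allow $\mu=L$, and then $E=7\alpha^2/L$. For $F$ bounded below and weakly lower semicontinuous, and with the stepsize conditions of [14], our results are as follows.

- If $\Theta(u^0)\le\min\Theta+E$, then the iterates are relatively compact and all their cluster points are stationary. For $p=1$ their supports, after the first step, lie in one finite set (Theorem 3.1). If $p=1$ and $F$ is also analytic, the whole sequence converges (Corollary 3.1).
- For unit weights and $1\le p<2$, the number $E$ is optimal for all finite $L,\mu$ and every constant stepsize not exceeding $1/L$. Arbitrarily little above it, the iterates may have no strongly convergent subsequence and no stationary weak cluster point (Theorem 3.2).
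- For $p=2$, compactness holds from every starting point if $2\alpha\kappa>1$. With unit weights, it can fail arbitrarily close to the minimal energy if $2\alpha\kappa<1$. We do not decide the case $2\alpha\kappa=1$.

If $F$ is the sum of a smooth convex functional and one with a completely continuous derivative, then $\mu$ can be taken arbitrarily small and the energy restriction disappears (Remark 2.1). The two classical sources of compactness are thus limiting cases of one theorem.

Several ideas used here come from other work. Compactness below an explicit energy level goes back to Brezis and Nirenberg [5]. The quadratic estimate in Section 2 is an asymptotic form of the interpolation inequalities for smooth functions [16]. Our counterexample uses the regularization of Lasry and Lions [11], which was applied to extension problems in [7]. Orbits that drift slowly along an orthonormal sequence are familiar from Hundal's example [10]. That weak limits of stationary points need not be stationary was noted in [15, Example D.1].

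In Section 2 we study sequences of almost stationary points. Section 3 contains the convergence theorem and the proof of its optimality. Section 4 treats a phase retrieval problem.

## 2 Compactness of almost stationary sequences

Let $P_N$ be the orthogonal projection onto $X_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$, with $P_0=0$. Let $Q_N=I-P_N$ and $\|u\|_\infty=\max_i|u_i|$. For a differentiable functional $G$, write
$$D_G(v,u)=G(v)-G(u)-\langle G'(u),v-u\rangle .$$
A point $u$ is *stationary* if $-F'(u)\in\alpha\partial\Phi(u)$. We begin with some elementary facts.

**Lemma 2.1**

1) *$\Phi$ is convex and weakly lower semicontinuous, $\Phi(u)\ge\|u\|^p$, and $\Phi(u)=\Phi(P_Nu)+\Phi(Q_Nu)$.*

2) *If $\xi\in\alpha\partial\Phi(u)$ and $u_i\ne0$, then $\xi_iu_i>0$ and $|\xi_i|\ge\alpha p|u_i|^{p-1}$.*

3) *If $v^j\rightharpoonup u$ and $M_j\to\infty$ are positive integers, then there are integers $N_j<M_j$ with $N_j\to\infty$ and $P_{N_j}v^j\to u$.*

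*Proof.* 1) $\Phi$ is a sum of nonnegative, convex, weakly lower semicontinuous terms, and the $\ell^p$ norm dominates the $\ell^2$ norm.

2) Varying only the $i$th coefficient gives $\xi_i=\alpha\omega_i\psi'(u_i)$.

3) Let $N_j$ be the largest $N<M_j$ with $N\|P_N(v^j-u)\|\le1$. Since $P_N(v^j-u)\to0$ for each fixed $N$, we have $N_j\to\infty$. Hence $\|P_{N_j}v^j-u\|\le 1/N_j+\|Q_{N_j}u\|\to0$. ∎

The first of our two assumptions is the standing assumption of [14]. Together with Lemma 2.1, it implies that $\Theta$ attains its minimum.

**Assumption 1** *$F:X\to\mathbb R$ is bounded below, weakly lower semicontinuous and Fréchet differentiable.*

**Assumption 2** *$F'$ is uniformly continuous on bounded sets. There are $\mu\in(0,\infty)$ and $L\in(0,\infty]$ such that, whenever $\{x^j\}$ is bounded and $h^j\rightharpoonup0$,*
$$-\frac\mu2\|h^j\|^2-o(1)\le D_F(x^j+h^j,x^j)\le\frac L2\|h^j\|^2+o(1).\tag{3}$$
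*If $L=\infty$, the upper bound is omitted and $1/L$ means $0$.*

**Remark 2.1** If $F'$ is $L$-Lipschitz, Assumption 2 holds with $\mu=L$.

Adding to $F$ a functional $H$ with completely continuous (sequentially weak-to-strong continuous) derivative does not change $\mu$ or $L$. Indeed, $H'$ is uniformly continuous on bounded sets and maps them to relatively compact sets. On such sets $\langle\cdot,h^j\rangle\to0$ uniformly, so $D_H(x^j+h^j,x^j)\to0$.

In particular, let $F=G+H$ with $G$ convex and $G'$ uniformly continuous on bounded sets. Then every $\mu>0$ is admissible, and $E\to\infty$ as $\mu\to0$.

The next theorem shows that a loss of compactness costs energy and requires a large coefficient.

**Theorem 2.1** *Let Assumptions 1 and 2 hold. Suppose that*
$$v^j\rightharpoonup u,\qquad \Theta(v^j)\to\theta\in\mathbb R,\qquad \xi^j\in\alpha\partial\Phi(v^j),\qquad F'(v^j)+\xi^j\to0 .$$
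*Let $N_j\to\infty$ satisfy $P_{N_j}v^j\to u$, and put $w^j=Q_{N_j}v^j$ and $q^j=Q_{N_j}\xi^j$. Then:*

(a) $\displaystyle\theta\ge\Theta(u)+\limsup_j\Big(\alpha\Phi(w^j)+\frac{\|q^j\|^2}{2L}\Big)$.

(b) *If $\liminf_j\|w^j\|>0$, then $\liminf_j\|w^j\|_\infty\ge\rho$. In particular, $\rho<\infty$ in this case.*

*Proof.* By uniform continuity, $F'$ is bounded on bounded sets, so $\{q^j\}$ is bounded. Every bounded sequence $h^j\in Q_{N_j}X$ is weakly null and satisfies
$$\langle F'(v^j),h^j\rangle=-\langle q^j,h^j\rangle+o(1).\tag{4}$$

(a) Since $v^j+q^j/L\rightharpoonup u$, weak lower semicontinuity, (3) and (4) give
$$F(u)-o(1)\le F(v^j+q^j/L)\le F(v^j)-\frac{\|q^j\|^2}{2L}+o(1).\tag{5}$$
By Lemma 2.1, $\Phi(u)<\infty$ and $\Phi(v^j)\ge\Phi(u)+\Phi(w^j)-o(1)$. These two estimates prove (a).

(b) Put $x^j=P_{N_j}v^j$, and first let $L<\infty$. Take a bounded sequence $h^j\in Q_{N_j}X$. Since $x^j\to u$, we have $F(x^j)\to F(u)$ and $\langle F'(x^j),h^j\rangle\to0$. The upper bound in (3) at $x^j$ and the lower bound at $v^j$ therefore give
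$$F(x^j+h^j)\le F(u)+\frac L2\|h^j\|^2+o(1),$$
$$F(x^j+h^j)\ge F(v^j)-\langle q^j,h^j-w^j\rangle-\frac\mu2\|h^j-w^j\|^2-o(1).$$
Combining these with (5), we obtain
$$\frac L2\|h^j\|^2+\langle q^j,h^j-w^j\rangle+\frac\mu2\|h^j-w^j\|^2-\frac{\|q^j\|^2}{2L}\ge-o(1).$$
For $h^j=(\mu w^j-q^j)/(L+\mu)$, the left side equals
$$\frac{\mu L\|w^j\|^2-2L\langle q^j,w^j\rangle-(2+\mu/L)\|q^j\|^2}{2(L+\mu)}=\frac{\mu L}{2(L+\mu)}\Big\langle w^j+\frac{q^j}L,\ w^j-\kappa q^j\Big\rangle .$$
Since $w^j_iq^j_i\ge0$, it follows that
$$\sum_i\Big(|w^j_i|+\frac{|q^j_i|}{L}\Big)\big(|w^j_i|-\kappa|q^j_i|\big)\ge-o(1).\tag{6}$$
If $L=\infty$, the same argument with $h^j=0$ gives (6).

Suppose that $\|w^j\|_\infty\le t$ along a subsequence, where $0<t<\rho$. Then $\beta:=t^{2-p}/(\alpha p\kappa)<1$, and Lemma 2.1 gives $|w_i^j|\le\beta\kappa|q_i^j|$ for all $i$. The sum in (6) is then at most $-(1/\beta-1)\|w^j\|^2$. Hence $w^j\to0$ along this subsequence, contrary to the hypothesis. ∎

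## 3 Gradient-type method

### 3.1 Strong convergence below the threshold

For $s>0$, let $\pi_s$ be the proximal operator of $(\alpha/s)\Phi$. For NSR it is given by $\pi_s(u)_i=\max(u_i-\alpha/s,0)$. Starting from $u^0$ with $\Phi(u^0)<\infty$, the method computes
$$u^{n+1}=\pi_{s^n}\Big(u^n-\frac1{s^n}F'(u^n)\Big).\tag{7}$$
Equivalently, $u^{n+1}$ minimizes $\Theta_{s^n}(\cdot,u^n)$, where
$$\Theta_s(v,u)=F(u)+\langle F'(u),v-u\rangle+\frac s2\|v-u\|^2+\alpha\Phi(v).$$
As in [14], we require
$$0<\underline s\le s^n\le\bar s<\infty,\qquad \Theta(u^{n+1})\le\Theta_{s^n}(u^{n+1},u^n).\tag{8}$$
The following consequences are standard.

**Lemma 3.1** *Let Assumptions 1 and 2 and conditions (7)–(8) hold. Then*
$$\Theta(u^{n+1})+\frac{\underline s}2\|u^{n+1}-u^n\|^2\le\Theta(u^n),\tag{9}$$
*the sequence $\{u^n\}$ is bounded, and $u^{n+1}-u^n\to0$. Moreover,*
$$\xi^{n+1}:=s^n(u^n-u^{n+1})-F'(u^n)\in\alpha\partial\Phi(u^{n+1}),\qquad F'(u^n)+\xi^n\to0 .$$

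*Proof.* The functional $\Theta_{s^n}(\cdot,u^n)$ is $s^n$-strongly convex, is minimized at $u^{n+1}$, and equals $\Theta(u^n)$ at $u^n$. With (8), this gives (9) and the inclusion. Since $\Theta$ is coercive and bounded below, (9) implies that $\{u^n\}$ is bounded and that $u^{n+1}-u^n\to0$. The last limit follows from the uniform continuity of $F'$. ∎

**Theorem 3.1 (Strong convergence)** *Let Assumptions 1 and 2 hold, let $\{u^n\}$ satisfy (7)–(8), and put $\theta=\lim_n\Theta(u^n)$. Suppose that*
$$\theta<E+\inf\{\Theta(u):u\text{ is a weak cluster point of }\{u^n\}\}\tag{10}$$
*or that*
$$\Theta(u^0)\le\min\Theta+E.\tag{11}$$
*Then every subsequence of $\{u^n\}$ has a further subsequence converging strongly to a stationary point $u^*$ with $\Theta(u^*)=\theta$. If $p=1$, there is an $N$ such that $u^n\in X_N$ for all $n\ge1$.*

*Proof.* If $u^1=u^0$, then $u^0$ is stationary and the sequence is constant, hence relatively compact. Otherwise $\theta<\Theta(u^0)$, so (11) implies (10). For compactness it therefore suffices to assume (10).

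Suppose that $\{u^n\}$ is not relatively compact. Then it has a weakly convergent subsequence $\{u^{n_j}\}$ with no strongly convergent subsequence. By Lemmas 2.1 and 3.1, Theorem 2.1 applies to $v^j=u^{n_j}$, and $\liminf_j\|w^j\|>0$. Hence $\rho<\infty$, and there are indices $i_j\to\infty$ with
$$\liminf_j|u^{n_j}_{i_j}|\ge\rho .$$
Also $\rho>0$, because (10) with $E=0$ contradicts weak lower semicontinuity.

We now go back to a time at which the coefficient with index $i_j$ was not yet fully grown. Fix $t\in(0,\rho)$. For large $j$, let $m_j$ be the first $n$ with $|u^n_{i_j}|\ge t$. For each fixed $n$ we have $u^n_{i_j}\to0$, so $m_j\to\infty$. By the minimality of $m_j$,
$$t\le|u^{m_j}_{i_j}|\le t+\|u^{m_j}-u^{m_j-1}\|,$$
and thus $|u^{m_j}_{i_j}|\to t$.

Pass to a subsequence with $u^{m_j}\rightharpoonup\bar u$. Apply Theorem 2.1 to $v^j=u^{m_j}$, choosing $N_j<i_j$ by Lemma 2.1. The tails have norm at least $t$, so part (b) provides indices $k_j>N_j$ with $\liminf_j|u^{m_j}_{k_j}|\ge\rho$. Since $t<\rho$, we have $k_j\ne i_j$ for large $j$. Keeping only these two coefficients in part (a), and using part 2) of Lemma 2.1, we obtain
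$$\theta\ge\Theta(\bar u)+W(t)+W(\rho).$$
Bound $\Theta(\bar u)$ from below by the infimum in (10), and let $t\uparrow\rho$. This contradicts (10), so $\{u^n\}$ is relatively compact.

Let $u^{n_j}\to u^*$. Then $\xi^{n_j}\to-F'(u^*)$, and $u^*$ is stationary because $\partial\Phi$ has a closed graph. The inequality
$$\alpha\Phi(u^{n_j})\le\alpha\Phi(u^*)+\langle\xi^{n_j},u^{n_j}-u^*\rangle$$
and lower semicontinuity give $\Theta(u^*)=\theta$.

Finally, $\{\xi^n\}$ is relatively compact, since $\{F'(u^n)\}$ is and $F'(u^n)+\xi^n\to0$. Hence there is an $N$ with $\|Q_N\xi^n\|<\alpha$ for all $n\ge1$. If $p=1$, part 2) of Lemma 2.1 gives $Q_Nu^n=0$. ∎

For $p=1$, the finite-dimensional convergence theory now applies.

**Corollary 3.1** *In Theorem 3.1, let $p=1$ and suppose that $F$ is real analytic on every $X_N$. Then $\sum_n\|u^{n+1}-u^n\|<\infty$, and $\{u^n\}$ converges strongly to a stationary point.*

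*Proof.* We use [1, Theorem 2.9]. It concerns a proper lower semicontinuous function on $\mathbb R^N$, and states that a sequence has finite length under the following conditions:

- a decrease estimate of the form (9) holds;
- there is a subgradient at $u^{n+1}$ of norm $O(\|u^{n+1}-u^n\|)$;
- a subsequence converges, together with its function values, to a point at which the function has the Kurdyka–Łojasiewicz property.

Take $N$ from Theorem 3.1 and consider $\Theta|_{X_N}$. The vector $P_N(F'(u^{n+1})+\xi^{n+1})$ is a subgradient of the required size, since $P_NF'$ is Lipschitz on bounded subsets of $X_N$. The function $\Theta|_{X_N}$ is subanalytic and continuous on its closed domain, so it has the Kurdyka–Łojasiewicz property [4, Theorem 3.1]. Theorem 3.1 supplies the subsequence and shows that the limit is stationary. ∎

### 3.2 Optimality of the threshold

We shall prescribe an orbit and then find a data term that generates it. The data term comes from the Lasry–Lions construction [11], which preserves weak lower semicontinuity in the following setting.

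**Lemma 3.2** *Let $\mu>0$ and $\lambda=1+1/\mu$. Let $Z\subset X$ be nonempty and weakly compact, and let $f:Z\to\mathbb R$ be weakly lower semicontinuous. Define*
$$f_\lambda(y)=\min_{z\in Z}\Big\{f(z)+\frac{\|y-z\|^2}{2\lambda}\Big\},\qquad F(u)=\sup_{h\in X}\Big\{f_\lambda(u+h)-\frac\mu2\|h\|^2\Big\}.$$

(a) *$F$ satisfies Assumption 1, $F'$ is $\max(1,\mu)$-Lipschitz, and*
$$-\frac\mu2\|v-u\|^2\le D_F(v,u)\le\frac12\|v-u\|^2\qquad(u,v\in X).$$

(b) *Suppose that $u,\bar z\in X$ and $a\in\mathbb R$ satisfy*
$$f(z)\ge a+\langle u-\bar z,z-\bar z\rangle-\frac{\|z-\bar z\|^2}{2\lambda}\qquad(z\in Z).\tag{12}$$
*Then $F(u)\ge a+\frac12\|u-\bar z\|^2$. If also $\bar z\in Z$ and $a=f(\bar z)$, then equality holds and $F'(u)=u-\bar z$.*

*Proof.* (a) The inequality $\|x+h\|^2\le\lambda(\|x\|^2+\mu\|h\|^2)$ gives the upper bound in
$$\min f\le F(u)\le f(z)+\tfrac12\|u-z\|^2\qquad(u\in X,\ z\in Z),\tag{13}$$
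and $h=0$ gives the lower bound. The function $f_\lambda$ is the minimum, over a weakly compact set, of a jointly weakly lower semicontinuous function. It is therefore weakly lower semicontinuous, and so is the supremum $F$.

The functions $F+\frac\mu2\|\cdot\|^2$ and $k:=\frac1{2\lambda}\|\cdot\|^2-f_\lambda$ are suprema of affine functions, hence convex. Completing the square gives
$$\frac12\|u\|^2-F(u)=\inf_{y\in X}\Big\{k(y)+\frac{1+\mu}2\Big\|u-\frac y\lambda\Big\|^2\Big\}.$$
The expression in braces is jointly convex, so $\frac12\|\cdot\|^2-F$ is convex. By (13), $F$ is locally bounded and therefore continuous.

If $F$ is continuous and both $\frac M2\|\cdot\|^2\pm F$ are convex, then $F$ is Fréchet differentiable with $M$-Lipschitz derivative; see [11], or apply [3, Theorem 18.15] to $F+\frac M2\|\cdot\|^2$. We take $M=\max(1,\mu)$. The bounds on $D_F$ restate the two convexity properties.

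(b) Take $h=(u-\bar z)/\mu$, so that $u+h=\bar z+\lambda(u-\bar z)$. By (12), $f_\lambda(u+h)\ge a+\frac\lambda2\|u-\bar z\|^2$. Subtracting $\frac\mu2\|h\|^2=\frac{\lambda-1}2\|u-\bar z\|^2$ gives the first claim. If $a=f(\bar z)$, the quadratic majorant in (13) with $z=\bar z$ touches $F$ at $u$, so their derivatives agree there. ∎

**Theorem 3.2 (Optimality)** *Let $\omega_i=1$ and $L,\mu\in(0,\infty)$. Assume that $1\le p<2$, or that $p=2$ and $2\alpha\kappa<1$. For every $s\ge L$ and $\varepsilon>0$, there are $F$ and $u^0$ with the following properties.*

(a) *$F$ satisfies Assumption 1, $F'$ is $\max(L,\mu)$-Lipschitz, and*
$$-\frac\mu2\|v-u\|^2\le D_F(v,u)\le\frac L2\|v-u\|^2\qquad(u,v\in X).$$

(b) *$\Theta(u^0)<\min\Theta+E+\varepsilon$.*

(c) *The iterates (7) with $s^n=s$ satisfy (8). They have no strongly convergent subsequence, and none of their weak cluster points is stationary.*

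*In particular, the choice $p=1$, $\mu=s=L$ disproves [14, Theorem 3.1].*

*Proof.* Dividing $F$, $\alpha$, $\mu$, $s$ and $\varepsilon$ by $L$, we may assume that $L=1$. With $\lambda=1+1/\mu$ we then have $\kappa=2\lambda-1$.

The maps $\pi_s$ act coefficientwise, and we use the same symbols for the scalar maps. Put $\pi=\pi_1$ and
$$e(t)=\min_x\big\{\alpha\psi(x)+\tfrac12(x-t)^2\big\},\qquad g(t)=e'(t)=t-\pi(t).$$
For vectors we write $e(z)=\sum_ie(z_i)$ and $g(z)=z-\pi(z)$. Thus $e\ge0$ is the Moreau envelope of $\alpha\Phi$, and $0\le D_e(z',z)\le\frac12\|z'-z\|^2$.

*Step 1: A scalar inequality.* On $[0,\infty)$ the function $g$ is concave and nondecreasing, and it vanishes only at $0$. Indeed, $g(t)=\min(t,\alpha)$ if $p=1$. If $p>1$, then $g$ is the inverse of the convex increasing function $y\mapsto y+(y/(\alpha p))^{1/(p-1)}$. Below, $g'$ denotes the right derivative.

Choose $\rho_1>\rho$ with $2W(\rho_1)<E+\varepsilon/2$, and put $\zeta=\rho_1+\alpha p\rho_1^{p-1}$. Then $\pi(\zeta)=\rho_1$ and $e(\zeta)=W(\rho_1)$. Also $\rho_1>\kappa g(\zeta)$, which means that $\zeta>2\lambda g(\zeta)$. By concavity,
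$$0\le g'(t)\le\frac{g(\zeta)}\zeta<\frac1{2\lambda}\qquad(t\ge\zeta).\tag{14}$$

Let $\chi(t)=t^2/(2\lambda)-tg(t)$, so that $\eta:=2\chi(\zeta)>0$. Almost everywhere on $(0,\infty)$,
$$\chi'(t)=\phi(t)g(t),\qquad \phi(t):=\frac t{g(t)}\Big(\frac1\lambda-g'(t)\Big)-1 .$$
The factor $t/g(t)$ is positive and nondecreasing. The factor $1/\lambda-g'(t)$ is nondecreasing and positive at $\zeta$. Hence $\phi\le\phi(\zeta)$ on $(0,\zeta)$ and $\phi\ge\phi(\zeta)$ on $(\zeta,\infty)$. Integration gives $\chi(t)\ge\chi(\zeta)+\phi(\zeta)(e(t)-e(\zeta))$ for all $t\ge0$. Consequently,
$$\chi(x)+\chi(y)\ge\eta\qquad\text{if }x,y\ge0\text{ and }e(x)+e(y)=2e(\zeta).\tag{15}$$

*Step 2: A curve.* Define $T>0$ by $e(T)=2e(\zeta)$. The pairs $(x,y)$ in (15) form the graph of a continuous decreasing function, with endpoints $(T,0)$ and $(0,T)$. Parametrize this graph by $y(\tau)-x(\tau)=(2\tau-1)T$, $0\le\tau\le1$, and set
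$$b(k+\tau)=x(\tau)\varphi_k+y(\tau)\varphi_{k+1}\qquad(k=3,4,\dots).$$
The curve $b$ is bounded and $2T$-Lipschitz, and $b(t)\rightharpoonup0$ as $t\to\infty$. The supports of $b(t)$ and $b(t')$ are disjoint if $|t-t'|\ge2$. Moreover,
$$\|b(t)\|_\infty\ge\zeta,\qquad e(b(t))=2e(\zeta),\qquad \frac{\|b(t)\|^2}{2\lambda}-\langle g(b(t)),b(t)\rangle\ge\eta .\tag{16}$$

Write $X=\mathbb R^2\times Q_2X$, and denote the two components of a vector $d$ by $d_c$ and $d_b$. In the first component we use a large circle, whose purpose is to separate nearby times:
$$c(t)=(C+R\cos t,\ C+R\sin t).$$
Let $B\subset\mathbb R^2$ be the closed disc with center $(C,C)$ and radius $2R$. For $n\ge n_0$, put
$$z^n=(c^n,b^n)=\big(c(\log n),\,b(\log n)\big),\qquad \gamma^n=\frac{c'(\log n)}n .$$

We first choose $R\ge1$ large, then $C\ge\zeta+2R$ and $n_0\ge\max(21,2s,R^2)$ large, and finally a small number $\nu>0$. All constants implied by $O(\cdot)$ depend only on $\alpha,p,\mu,s,\rho_1$.

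*Step 3: The orbit.* The limit $a_s=\lim_{t\to\infty}\pi_s'(t)$ equals $1$ if $p<2$ and $s/(s+2\alpha)$ if $p=2$. Put $\vartheta=(1-1/s)a_s$ and $\sigma=a_1/(1-\vartheta)\in(0,s]$. Define
$$u^{n_0}=\pi(z^{n_0})-(\sigma\gamma^{n_0},0),\qquad u^{n+1}=\pi_s\big((1-1/s)u^n+z^n/s\big).\tag{17}$$

We estimate $d^n:=\pi(z^n)-u^n$. Since $g(z^n)\in\alpha\partial\Phi(\pi(z^n))$, we have $\pi(z^n)=\pi_s(y^n)$ with $y^n=(1-1/s)\pi(z^n)+z^n/s$. Hence
$$d^{n+1}=\big[\pi(z^{n+1})-\pi(z^n)\big]+\big[\pi_s(y^n)-\pi_s\big(y^n-(1-1/s)d^n\big)\big].\tag{18}$$

We use the following fact, which follows by induction from $n_0\ge2s$. If $x_{n+1}\le(1-1/s)x_n+M/n$ and $x_{n_0}\le2sM/n_0$, with $M\ge0$, then $x_n\le2sM/n$ for all $n\ge n_0$.

The maps $\pi$ and $\pi_s$ are nonexpansive, $\|c^{n+1}-c^n\|\le R/n$, and $\|b^{n+1}-b^n\|\le2T/n$. Therefore
$$\|d^n_c\|\le\frac{2sR}n,\qquad\|d^n_b\|\le\frac{4sT}n .\tag{19}$$

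In the first two coordinates, all arguments in (18) lie in $[\pi(C-R)-2sR,\infty)$. Take $C$ so large that $|\pi'-a_1|\le R^{-2}$ and $|\pi_s'-a_s|\le R^{-2}$ on this interval. Then
$$d_c^{n+1}=a_1(c^{n+1}-c^n)+\vartheta d^n_c+O\Big(\frac1{Rn}\Big).$$
Both $c^{n+1}-c^n$ and $\gamma^{n+1}$ equal $\gamma^n+O(R/n^2)$, and $R/n^2\le1/(Rn)$. Since $a_1+\vartheta\sigma=\sigma$, we get
$$d_c^{n+1}-\sigma\gamma^{n+1}=\vartheta(d^n_c-\sigma\gamma^n)+O\Big(\frac1{Rn}\Big).$$
As $d_c^{n_0}=\sigma\gamma^{n_0}$, the same fact yields
$$d^n_c=\sigma\gamma^n+O\Big(\frac1{Rn}\Big).\tag{20}$$

*Step 4: The data term.* Let $\ell(c)=\nu(c_1-C+2R)$, so that $0\le\ell\le4R\nu$ on $B$. Define
$$Z=(B\times\{0\})\cup\{z^n:n\ge n_0\},\qquad f(z)=-e(z_c)+\delta(z),$$
where $\delta(c,0)=-\ell(c)$ and $\delta(z^n)=\sigma R^2/n$.

The set $Z$ is bounded, so the weak topology is metrizable on its weak closure. Every weak cluster point of $\{z^n\}$ lies in $B\times\{0\}$, where $\delta\le0$. Thus $Z$ is weakly compact and $f$ is weakly lower semicontinuous. Let $F$ be given by Lemma 3.2. It satisfies (a).

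We claim that (12) holds with $u=u^n$, $\bar z=z^n$ and $a=f(z^n)$. Since $z^n-u^n=g(z^n)+d^n$, the claim says that $J_c+J_b+J_0\ge0$ for every $z=(c,b)\in Z$, where
$$J_c=\frac{\|c-c^n\|^2}{2\lambda}-D_e(c,c^n),\qquad J_b=\frac{\|b-b^n\|^2}{2\lambda}+\langle g(b^n),b-b^n\rangle,$$
$$J_0=\delta(z)-\frac{\sigma R^2}n+\langle d^n,z-z^n\rangle .$$
By (14), we always have $J_c\ge\|c-c^n\|^2/(4\lambda)$. The case $z=z^n$ is trivial, and two cases remain.

First let $z=z^m$, where $\tau=\log(m/n)$ satisfies $0<|\tau|<2$. Then $\|c^m-c^n\|^2=4R^2\sin^2(\tau/2)\ge R^2\tau^2/2$. Since $e(b^m)=e(b^n)$, we obtain
$$J_c\ge\frac{R^2\tau^2}{8\lambda},\qquad J_b\ge-D_e(b^m,b^n)\ge-2T^2\tau^2 .$$
Next,
$$\frac1m-\frac1n=\frac{\exp(-\tau)-1}n\ge-\frac\tau n,\qquad\langle\gamma^n,c^m-c^n\rangle=\frac{R^2\sin\tau}n .$$
By (19) and (20),
$$J_0\ge\frac{\sigma R^2}n(\sin\tau-\tau)-O\Big(\frac{|\tau|}n\Big)\ge-O(\tau^2),$$
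where the last inequality uses $n\ge R^2$ and $|\tau|\ge1/(2n)$. The implied constant does not depend on $R$. We fix $R$ so large that $J_c+J_b+J_0\ge0$.

In the remaining case, $b=0$, or $b=b^m$ with $|\log(m/n)|\ge2$. The supports of $b$ and $b^n$ are then disjoint, so (16) gives $J_b\ge\eta$. Also $|J_0|\le4R\nu+O(R^2/n_0)\le\eta$ once $n_0$ is large and $\nu$ is small. This proves the claim.

Lemma 3.2 now gives
$$F(u^n)=f(z^n)+\tfrac12\|u^n-z^n\|^2,\qquad F'(u^n)=u^n-z^n.\tag{21}$$
Thus (17) is exactly the iteration (7) with $s^n=s$. Condition (8) follows from (a), since $s\ge1$.

*Step 5: The energy gap.* For $n>n_0$, the subgradients $\xi^n$ of Lemma 3.1 are bounded. Hence
$$\alpha\Phi(u^n)\le\alpha\Phi(\pi(z^n))+\|\xi^n\|\|d^n\|=\alpha\Phi(\pi(z^n))+o(1).$$
By (21) and (16),
$$\lim_n\Theta(u^n)\le\lim_n\big(f(z^n)+e(z^n)\big)=2e(\zeta)<E+\frac\varepsilon2.\tag{22}$$

To bound $\min\Theta$, let $\tilde e$ equal $e$ on $[\zeta,\infty)$ and equal the tangent line of $e$ at $\zeta$ on $(-\infty,\zeta]$. Extend it to $\mathbb R^2$ by summing over the coordinates. Then $\tilde e\le e$, with equality on $B$. By (14), $\tilde e'$ is Lipschitz with constant $1/(2\lambda)<1/2$. Therefore $I-\tilde e'$ is a bijection of $\mathbb R^2$ with a $2$-Lipschitz inverse.

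Given $u\in X$, choose $\bar c$ with $\bar c-\tilde e'(\bar c)=u_c$, and put $\bar z=(\bar c,u_b)$. Then $u-\bar z=(-\tilde e'(\bar c),0)$. Since $f(z)\ge-\tilde e(z_c)-4R\nu$ on $Z$, condition (12) holds with $a=-\tilde e(\bar c)-4R\nu$. Hence
$$\Theta(u)\ge a+\tfrac12\|u-\bar z\|^2+\alpha\Phi(u)\ge a+e(\bar z)\ge-4R\nu .$$
Take $\nu\le1/2$ with $4R\nu<\varepsilon/2$. By (22), every sufficiently late iterate satisfies (b), and we take one of them as the starting point $u^0$.

*Step 6: The cluster points.* We have $u^n=(\pi(c^n),\pi(b^n))+o(1)$, where $\pi(b^n)\rightharpoonup0$ and $\|\pi(b^n)\|\ge\rho_1>0$. So no subsequence converges strongly. Every weak cluster point has the form $u^*=(\pi(c^*),0)$ with $c^*$ on the circle.

Choose $\bar c$ with $\bar c-\tilde e'(\bar c)=\pi(c^*)+(\nu,0)$. Since $c^*-\tilde e'(c^*)=\pi(c^*)$, we have $\|\bar c-c^*\|\le2\nu\le R$. Thus $\bar z=(\bar c,0)\in Z$.

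On $Z$ we have $f(z)\ge-(\tilde e+\ell)(z_c)$, with equality at $\bar z$. The derivative of this minorant is $1/(2\lambda)$-Lipschitz and equals $u^*-\bar z$ at $\bar z$. Hence (12) holds with $u=u^*$ and $a=f(\bar z)$, and so $F'(u^*)=u^*-\bar z$. It follows that
$$\pi(u^*-F'(u^*))=\pi(\bar z)=u^*+\nu\varphi_1\ne u^* .$$
Thus $u^*$ is not stationary. ∎

**Remark 3.1** Letting $L\to\infty$ in Theorem 3.2 shows that, for $p<2$, the threshold of Theorem 3.1 is also optimal when $L=\infty$. For $p=1$ it is then $4\alpha^2/\mu$.

**Remark 3.2** Let $p<2$ and $L<\infty$. Theorem 2.1 shows that arbitrary sequences of almost stationary points are relatively compact at levels below $\min\Theta+E/2$. This Palais–Smale level cannot be raised.

To see this, use the notation of the last proof and take $Z=\{0\}\cup\{\zeta\varphi_k:k\ge1\}$ with $f=0$. Since $\chi(\zeta)>0$, condition (12) holds for $u=\rho_1\varphi_k$, $\bar z=\zeta\varphi_k$ and $a=0$. Every $\rho_1\varphi_k$ is therefore stationary with value $W(\rho_1)$, while $\min\Theta=0$.

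Thus the iteration remains compact up to twice the Palais–Smale level. The reason is that an escaping orbit must build a second large coefficient before it can give up the first.

## 4 Phase retrieval problem

We consider intensity measurements with a known reference wave. Let $A:X\to\ell^2(\mathbb N;\mathbb C)$ be a nonzero bounded real-linear operator, and let $r\in\ell^\infty(\mathbb N;\mathbb C)$. For data $y^\delta\in\ell^2(\mathbb N;\mathbb R)$, put
$$K(u)_k=|(Au)_k+r_k|^2-|r_k|^2,\qquad F(u)=\tfrac12\|K(u)-y^\delta\|^2.\tag{23}$$
The case $r=0$ is phase retrieval from discrete intensities, and $|r_k|=1$ corresponds to holography with a plane reference wave.

The functional $F$ is a continuous polynomial of degree four, so $F'$ is Lipschitz on bounded sets. Backtracking from trial values in a compact subinterval of $(0,\infty)$ therefore produces stepsizes satisfying (8).

**Theorem 4.1** *Let $p=1$, let $F$ be given by (23), and put $r_\infty=\limsup_k|r_k|$. Let $\{u^n\}$ satisfy (7)–(8). Suppose that $r_\infty=0$, or that*
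$$\Theta(u^0)\le\min\Theta+\frac{2\alpha^2}{r_\infty^2\|A\|^2}.$$
*Then the supports of $u^n$, $n\ge1$, lie in one finite set, and $\{u^n\}$ converges strongly to a stationary point.*

*Proof.* $F$ is a sum of nonnegative weakly continuous functions, so Assumption 1 holds. Put $I_k=|r_k|^2+y^\delta_k$. The function $z\mapsto\frac12(|z|^2-I_k)^2+I_k|z|^2$ is convex on $\mathbb C$. Hence
$$D_F(x+h,x)\ge-\sum_kI_k|(Ah)_k|^2 .$$
We have $\limsup_kI_k=r_\infty^2$, and $(Ah^j)_k\to0$ for each $k$ whenever $h^j\rightharpoonup0$. Thus Assumption 2 holds with $L=\infty$ and every positive $\mu\ge2r_\infty^2\|A\|^2$. Since $E=4\alpha^2/\mu$, condition (11) holds for some such $\mu$. Theorem 3.1 and Corollary 3.1 complete the proof. ∎

**Remark 4.1** A nondecaying reference wave can destroy compactness. Take NSR with $X=\ell^2$, $A=-I$, $r_k=1$, $y^\delta=0$ and $\alpha=3/4$. Then $F(u)=\frac12\sum_k(u_k^2-2u_k)^2$, and all the points $\frac32\varphi_k$ are stationary with the same value of $\Theta$. By Theorem 2.1(b) and Remark 2.1, this $F$ is not the sum of a convex functional and one with a completely continuous derivative.

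## 5 Conclusion

For a weakly lower semicontinuous data term that is bounded below and has an $L$-Lipschitz derivative, the gradient-type method for NSR need not have a strongly convergent subsequence. Compactness is guaranteed when the initial energy gap is at most $7\alpha^2/L$, and no larger bound suffices for this class. Within this bound, the iteration stays in a finite-dimensional subspace, all its cluster points are stationary, and it converges if the data term is analytic. Formula (2) gives the corresponding threshold for curvature bounds $-\mu$ and $L$. With unit weights, it is sharp for all $\ell^p$ penalties with $1\le p<2$.
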